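# How Stale Is Too Stale? A Sharp Threshold Law for Delay-Adaptive Multi-Agent Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `DASA` algorithm, a server ranks $N$ agents by the distance between their stale iterates and the current one. It averages the directions of the closer half, and skips the update if one of these distances exceeds a threshold $\epsilon$. We ask how the error depends on $\epsilon$. When agents are ranked by delay instead of distance, we show that the worst-case long-run mean-square error is of exact order $\alpha\tau(\epsilon^2+\epsilon^{-1}N^{-3/2})$ for all $\epsilon\ge\alpha\tau/\sqrt N$. Here $\alpha$ is a small step size, and $\tau$ bounds the average delay and the mixing time. The best threshold in this range is therefore of order $1/\sqrt N$, a factor $1/\alpha$ above the one used by `DASA`. It gives a linear speedup under Markovian sampling and unbounded delays. When agents are ranked by distance, neither the original threshold nor any larger one works: bounded delays can make the root repelling, and an error of order $1/N$ persists for every small step size. In particular, the convergence theorem stated for `DASA` does not hold.

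## I. Introduction

Parallel agents can reduce the sample complexity of stochastic approximation (SA) by a factor $N$, even with Markovian observations [4]. For asynchronous TD learning, this speedup was obtained in [5] with error $\tilde O((\tau_{mix}+\tau_{max})^2/(NT))$ after $T$ iterations, where $\tau_{max}$ is the largest delay. One way to avoid paying for $\tau_{max}$ is to discard directions computed too far from the current iterate. This test, which we call the *gate*, was introduced in Picky SGD [2] and carried over to single-agent Markovian SA in [3]. `DASA` [1] combines the gate with a ranking of the agents by distance. Its stated error is $\tilde O(\tau_{avg}\tau_{mix}/(NT))$, where $\tau_{avg}$ is the average delay.

In [2], each gradient is unbiased given the past, so the gate cannot favor particular noise values. In the model of [1], the distances being tested are produced by observations that are correlated with, or identical to, the ones being selected. The threshold then controls a selection effect as well as staleness. To our knowledge, this trade-off has not been studied. Filters based on the age of a gradient are well understood for i.i.d. data [6], [7], and [6] lists Markovian sampling as future work. Delay-adaptive methods are known to be biased when delays depend on the data [8] or objectives are heterogeneous [9], but neither feature is present here. The closest phenomenon is the bias of gradient clipping [10], [11]. That bias comes from asymmetric noise, whereas the effect we find also occurs with symmetric noise.

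**Contributions:** (i) For ranking by delay, we determine the worst-case long-run error as a function of $\epsilon$, with upper and lower bounds that match up to constants. (ii) At the best threshold, we obtain the finite-time rate $\tilde O((\tau_{avg}+\tau_{mix})/(NT))$ for the averaged iterate, with no knowledge of the delays or the mixing time. (iii) For ranking by distance, we prove an error floor of order $1/N$ at the threshold of [1] and at every larger threshold. Section VI also gives a short counterexample to [1, Theorem 1] with constant delay one.

## II. Problem Setting and `DASA`

We seek a root $\theta^*$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$. At iteration $k$, the server holds the direction $g(\theta_{t_{i,k}},o_{i,t_{i,k}})$ of agent $i$, with timestamp $t_{i,k}=k-\tau_{i,k}\in[0,k]$. Delays are deterministic and otherwise arbitrary. We call them *in order* if each $t_{i,k}$ is nondecreasing in $k$. We write
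$$\tau_{avg}=\frac1{NT}\sum_{k<T}\sum_{i\le N}\tau_{i,k},\qquad M=\lceil N/2\rceil,\qquad \delta_k=\|\theta_k-\theta^*\|.$$

**Gated SA.** Let $\Pi$ be the projection onto a closed convex set $\Theta\subseteq\mathbb R^m$ containing $\theta^*$ and $\theta_0$. The server selects a set $\mathcal I_k$ of $M$ agents and computes
$$\theta_{k+1}=\Pi(\theta_k+\alpha\mathcal X_ku_k),\qquad u_k=\frac1M\sum_{i\in\mathcal I_k}g(\theta_{t_{i,k}},o_{i,t_{i,k}}),$$
$$\mathcal X_k=\mathbf 1\{\chi_k\le\epsilon\},\qquad \chi_k=\max_{i\in\mathcal I_k}\|\theta_{t_{i,k}}-\theta_k\|.$$
We consider two selection rules, with ties broken by agent index.

- *Distance ranking* selects the $M$ smallest values of $\|\theta_{t_{i,k}}-\theta_k\|$.
- *Delay ranking* selects the $M$ smallest values of $\tau_{i,k}$.

`DASA` is distance ranking with $\Theta=\mathbb R^m$ and $\epsilon=\max\{\alpha^{3/2},\alpha/\sqrt M\}$.

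**Remark 1.** The two rankings coincide when all agents share the same delay, and in particular when $N=1$.

## III. Convergence Analysis

**Assumption 1.** For some $\mu\in(0,1]$, we have $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ on $\Theta$.

**Assumption 2.** Each $g(\cdot,o)$ is $L$-Lipschitz on $\Theta$, with $L\ge1$. Moreover, $\delta_0\le\sigma$, and $\|g(\theta,o)-\bar g(\theta)\|\le\sigma$ for all $\theta\in\Theta$ and all $o$.

**Assumption 3.** The agents' observation processes are mutually independent Markov chains. They start from arbitrary states at time $-\tau_{mix}$, with $\tau_{mix}$ as follows.

**Definition 1.** The mixing time $\tau_{mix}\ge1$ is an integer such that $\|\mathbb E[g(\theta,o_{i,t})\mid o_{i,s}]-\bar g(\theta)\|\le\alpha^2\sigma$ for all $i$, all $\theta\in\Theta$ and all $t-s\ge\tau_{mix}$.

For bounded $\Theta$, the noise bound follows from the growth condition of [1], so projected TD learning [12] is covered. For $\Theta=\mathbb R^m$ it is a stronger requirement. All our lower bounds use $\Theta=\mathbb R$ and satisfy the assumptions of [1].

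Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\mu$ and $L$. For $\tau\ge\max\{1,\tau_{avg}\}$, define
$$h=\epsilon+\frac{\sigma}{\sqrt N},\qquad R=\frac{\epsilon}{\alpha h},\qquad \beta=\frac\tau R.$$
Thus $R$ is the number of steps of length $\alpha h$ needed to travel a distance $\epsilon$.

**Theorem 1.** *Consider delay ranking with any $\epsilon>0$ and $\alpha\tau_{mix}\le c/\sqrt N$. For every integer $T_0$ with $C\big(\alpha^{-1}\log(2N)+\sqrt{\tau T\sigma/\epsilon}\big)\le T_0\le T/3$,*
$$\frac1T\sum_{k=3T_0}^{T-1}\mathbb E\delta_k^2\le C(\sigma+\epsilon)^2e^{-\alpha\mu T_0}+Ch^2\big(\alpha\tau_{mix}+\log(1+\beta)\big).$$

For the converse, normalize $\mu=L=\sigma=1$ and fix $\tau\geq1$. The worst-case long-run error of delay ranking is
$$\mathcal E(\epsilon)=\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{k<T}\mathbb E\delta_k^2,$$
where the supremum is over instances with $\tau_{mix}\le\tau$ and delays with $\tau_{avg}\le\tau$.

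**Theorem 2 (threshold law).** *If $\alpha\tau\le c/\sqrt N$ and $\epsilon\ge\alpha/\sqrt N$, then*
$$c\,h^2\min\{1,\beta\}\le\mathcal E(\epsilon)\le C\,h^2\log(1+\beta).$$
*In particular, up to universal constants,*
$$\mathcal E(\epsilon)\asymp\frac{\alpha\tau}{N}\left(\frac1{\epsilon\sqrt N}+(\epsilon\sqrt N)^2\right)\qquad\text{for all }\epsilon\ge\frac{\alpha\tau}{\sqrt N}.\tag{1}$$
*The lower bound uses scalar i.i.d. instances and in-order delays shared by all agents. It therefore holds for both rankings.*

**Theorem 3.** *There are universal constants $\nu,\tau_0,\alpha_0,c>0$ with the following property. Let $N$ be even, and let $g(\theta,o)=-\theta+\nu o$, where the observations are independent uniform signs. There is a periodic in-order delay sequence, bounded by $\tau_0$, on which distance ranking satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\delta_k^2\ge\frac cN\qquad\text{for all }\alpha\le\alpha_0\text{ and all }\epsilon\ge\frac\alpha{\sqrt N}.$$
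*Conversely, let $\epsilon=\alpha/\sqrt M$, $\sigma=1$ and $\alpha\tau_{mix}\le c/\sqrt N$, with $c$ now as in Theorem 1. On every instance with delays bounded by $\tau_0$, distance ranking satisfies $\limsup_k\mathbb E\delta_k^2=O(1/N)$.*

**Main Takeaways:**

*Choice of the threshold.* The two terms in (1) have different causes. A tight gate interacts with the noise and pushes the iterate away from the root. A loose gate lets long delays sustain oscillations of size $\epsilon$. Among thresholds $\epsilon\ge\alpha/\sqrt N$, only $\epsilon\asymp1/\sqrt N$ gives error $O(\alpha\tau/N)$ as $\alpha\to0$.

*Linear speedup.* In Theorem 1, take $\epsilon=\sigma/\sqrt N$, $T_0=\lfloor T/6\rfloor$ and $\alpha=C'\log(NT)/T$ with $C'$ large. The hypotheses hold once $T\ge C''\sqrt N(\tau_{avg}+\tau_{mix}\log(NT))$. By convexity, the mean $\bar\theta$ of $\theta_{3T_0},\dots,\theta_{T-1}$ satisfies
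$$\mathbb E\|\bar\theta-\theta^*\|^2=O\!\left(\frac{\sigma^2(\tau_{avg}+\tau_{mix})\log(NT)}{NT}\right).$$
A sum replaces the product stated in [1], and the maximum delay of [5] is absent. Those two bounds concern the last iterate without projection.

*Consequence for `DASA`.* Theorem 1 of [1] would give a limiting error $O(\alpha/N+\alpha^2)$ on the instance of Theorem 3, which is impossible for small $\alpha$. Its restriction to times with $\mathcal X_T=1$ does not help, since our proof establishes the floor at times when all delays are zero. The argument in [1] applies independence and mixing as though $\mathcal X_k$ and $\mathcal I_k$ were deterministic, but both depend on the observations.

## IV. Proof of Theorem 1

Write $w=\tau_{mix}$, set $\theta_j=\theta_0$ for $j<0$, and let $\mathcal F_t$ be generated by all observations up to time $t$. Let $d_k$ be the $M$-th smallest delay at iteration $k$. Define
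$$\zeta_k=\frac1M\sum_{i\in\mathcal I_k}\big(g(\theta_{t_{i,k}},o_{i,t_{i,k}})-\bar g(\theta_{t_{i,k}})\big),\qquad z_k=\|\zeta_k\|,$$
$$s_k=\|\theta_{k+1}-\theta_k\|,\qquad S(a,b)=\sum_{a\le l<b}s_l,\qquad D_k=\max_{1\le n\le k}\frac1n\sum_{l=k-n}^{k-1}(d_l+1).$$
We write $\|\cdot\|_3$ for the $L^3$ norm of a random variable.

**Outline of the Analysis:** We never condition on acceptance. Lemma 1 bounds the noise whether or not the gate opens. Lemma 2 shows that, far from the root, both many acceptances and many rejections force progress. Together they bound $\delta_k$ at each fixed time in terms of $D_k$ (Lemma 3). Rejections can then be treated as a perturbation (Lemma 4). Finally, a maximal inequality converts $D_k$ into the average delay.

**Auxiliary Lemmas.** We begin with three facts that hold for both rankings.

First, at least $N/2$ agents have delay at least $d_k$, so $\sum_{k<T}(d_k+1)\le3\tau T$. The one-sided Hardy–Littlewood inequality then gives
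$$\#\{1\le k\le T:D_k>xR\}\le3\beta T/x\qquad(x>0).\tag{2}$$
To see this, take the largest such $k$ and a window $[k-n,k)$ attaining $D_k$, and repeat among indices at most $k-n$. These windows are disjoint, and their total length is at least the count in (2).

Second, $M$ agents have timestamps in $[k-d_k,k]$. Hence
$$\mathcal X_k=0\ \Longrightarrow\ S(k-d_k,k)>\epsilon.\tag{3}$$

Third, if $\mathcal X_k=1$ then $\|u_k-\bar g(\theta_k)\|\le L\epsilon+z_k$. For $\alpha\le\mu/L^2$, Assumption 1 therefore gives
$$\delta_{k+1}\le(1-\alpha\mu/2)\delta_k+\alpha(L\epsilon+z_k),\qquad s_k\le\alpha\|u_k\|\le\alpha(L\delta_k+L\epsilon+z_k).\tag{4}$$
Since $z_k\le\sigma$, it follows that $\delta_k=O(\sigma+\epsilon)$ and $s_k=O(\alpha(\sigma+\epsilon))$ on every sample path.

**Lemma 1.** *Under delay ranking, $\|z_k\|_3=O(h)$. Moreover, for some constant $C_1\ge L$, we have $\mathbb E(z_k-C_1hy)_+\le he^{-y^2}$ for all $y\ge1$.*

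*Proof.* We use alternating blocks, as in [15]. If $t_{i,k}\in[jw,(j+1)w)$, put $t_i^\circ=(j-1)w$ and
$$\xi_i=g(\theta_{t_i^\circ},o_{i,t_{i,k}})-\mathbb E[g(\theta_{t_i^\circ},o_{i,t_{i,k}})\mid\mathcal F_{t_i^\circ}].$$
Then $\|\xi_i\|\le2\sigma$. Also, $\xi_i$ differs from the $i$-th summand of $\zeta_k$ by at most $O(\alpha w(\sigma+\epsilon))+\alpha^2\sigma=O(h)$.

The set $\mathcal I_k$ is deterministic. The variables $\xi_i$ of block $j$ are $\mathcal F_{(j+1)w}$-measurable, and they are independent and centered given $\mathcal F_{(j-1)w}$. Ordered by block and then by agent, the even blocks therefore form a martingale difference sequence, and so do the odd blocks.

Pinelis' inequality [14, Theorem 3.5] states that a Hilbert-space martingale $f_j$, with $f_0=0$ and increments of norm at most $b$, satisfies $\mathbb P(\max_{j\le n}\|f_j\|\ge t)\le2e^{-t^2/(2nb^2)}$. Applying it to both sequences gives $\mathbb P(z_k>Chy)\le4e^{-y^2}$ for $y\ge1$. Both claims follow by integration. ∎

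The next lemma is a pathwise version of an idea from [2]: a closed gate certifies earlier movement.

**Lemma 2.** *Let $\lambda\ge L\epsilon$, $B=8\lambda/\mu$ and $Y_l=(z_l-\lambda)_+$. Let $[a,b)$ have length $\ell$, and let the average of $d_l+1$ over it be at most $D$. Suppose that either $\delta_a\le B$, or $\delta_a\le\Lambda$ for some $\Lambda>B$ with*
$$\ell\ge\frac{16}{\alpha\mu}\log\frac\Lambda B+\frac{128LD\Lambda}{\mu\epsilon}.$$
*Then, for either ranking, $\delta_b\le B+2\alpha\sum_{a\le l<b}Y_l$.*

*Proof.* We have $L\epsilon+z_l\le\mu B/4+Y_l$. By (4), $\max\{\delta_l,B\}$ grows by at most $\alpha Y_l$ per step. This settles the case where $\delta_l\le B$ somewhere in the window.

Otherwise, every accepted step satisfies
$$\delta_{l+1}\le(1-\alpha\mu/4)\delta_l+\alpha Y_l,\qquad s_l\le\alpha(2L\delta_l+Y_l).\tag{5}$$
If at least $\ell/4$ steps are accepted, then $\delta_b\le\Lambda e^{-\alpha\mu\ell/16}+\alpha\sum Y_l$, which suffices.

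Suppose fewer are accepted. At most $\ell/2$ steps have $d_l+1>2D$. Among the others, at most $2D\le\ell/8$ have $l-d_l<a$. So at least $\ell/8$ rejected steps have $d_l\le2D$ and $[l-d_l,l)\subseteq[a,b)$.

Sum (3) over these steps. Each $s_j$ is counted at most $2D$ times, so $S(a,b)\ge\ell\epsilon/(16D)\geq 8L\Lambda/\mu$. By (5), every step satisfies $\delta_{l+1}\le\delta_l-\mu s_l/(8L)+2\alpha Y_l$. Summing over the window proves the claim. ∎

**Lemma 3.** *Let $Q_k=1+D_k/R$ and $q_k=\sqrt{1+\log Q_k}$. For $2T_0\le k\le T$, we have $\|\delta_k\|_3=O(hq_k)$.*

*Proof.* Fix $y\ge1$ and a large constant $C_2$. Set
$$\lambda_j=2^jC_1hy,\qquad B_j=8\lambda_j/\mu,\qquad \ell_j=2^j\lceil C_2yQ_k/\alpha\rceil.$$
Starting from $k_0=k$, put $k_{j+1}=k_j-\ell_j$ until the first index $J$ with $k_J-\ell_J<T_0$. Then put $k_{J+1}=0$. Call $[k_{j+1},k_j)$ window $j$.

For $j<J$, we have $k-k_{j+1}<2\ell_j$, so the average of $d_l+1$ over window $j$ is at most $2D_k$. Since $h/\epsilon=1/(\alpha R)$, the length condition of Lemma 2 holds with $\lambda=\lambda_j$ and $\Lambda=4B_j=2B_{j+1}$.

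For window $J$, we have $2\ell_J>k-T_0\ge T_0$, so its length lies between $T_0$ and $3\ell_J$. Lemma 2 applies to it with $\lambda=\lambda_J$. Indeed, either $\delta_0\le\sigma\le B_J$, or we may take $\Lambda=\sigma$ and $D=3\tau T/T_0$. In the second case, the length condition follows from $\sigma/B_J\le\sqrt N$ and the hypothesis on $T_0$.

Suppose that $2\alpha\sum_l(z_l-\lambda_j)_+\le B_j$ on every window $j$. Backward induction then gives $\delta_{k_j}\le2B_j$ for all $j\le J$. By Markov's inequality and Lemma 1,
$$\mathbb P(\delta_k>2B_0)\le\sum_{j\ge0}\frac{6\alpha\ell_jh}{B_j}e^{-4^jy^2}=O(Q_k)\,e^{-y^2}.$$
Since $B_0=O(hy)$, integrating this tail bound proves the lemma. ∎

**Lemma 4.** *For $2T_0\le k<T$,*
$$\mathbb E\delta_{k+1}^2\le(1-2\alpha\mu)\mathbb E\delta_k^2+O(\alpha h^2)\,b_k,\qquad b_k=q_k^3\big(\alpha w+\min\{1,d_k/R\}\big).$$

*Proof.* Put $e_k=\theta_k-\theta^*$ and $H=hq_k$. Expanding the square gives
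$$\delta_{k+1}^2\le(1-2\alpha\mu)\delta_k^2+2\alpha\psi_k+\alpha^2\mathcal X_k\|u_k\|^2,$$
$$\psi_k=(1-\mathcal X_k)\mu\delta_k^2+\mathcal X_kL\delta_k\chi_k+\mathcal X_k\langle e_k,\zeta_k\rangle.$$
By (4) and Lemmas 1 and 3, both $\mathbb E[\mathcal X_k\|u_k\|^2]$ and $\mathbb E|\psi_k|$ are $O(H^2)$. This settles the case $d_k>R/(4L)$.

Otherwise, let $n=d_k+w$. Since $R\le1/\alpha$, we have $\alpha nL\le1/2$. For $p\le n$, sum the second bound in (4) over $[k-p,k)$, using $\delta_l\le\delta_k+S(k-p,k)$. Absorbing the term $\alpha pL\,S(k-p,k)$ into the left side yields
$$\|S(k-p,k)\|_3=O(\alpha pH).$$
By (3), $1-\mathcal X_k\le S(k-d_k,k)/\epsilon$. Hölder's inequality then gives
$$\mathbb E[(1-\mathcal X_k)(\delta_k^2+\delta_kz_k)]=O(\alpha d_kH^3/\epsilon)=O(h^2q_k^3d_k/R).$$
This bounds the first term of $\psi_k$, and also the cost of deleting $\mathcal X_k$ from its last term.

Now let $j=k-n$ and $S=S(j,k)$. Since $\chi_k\le S$, the middle term has expectation $O(\alpha nH^2)$.

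For the last term we condition on the past, as in [12], [13]. Replace every iterate in $\zeta_k$ by $\theta_j$. This changes $\zeta_k$ by at most $2LS$. All timestamps in $\mathcal I_k$ are at least $j+w$, so the new vector has conditional mean given $\mathcal F_j$ of norm at most $\alpha^2\sigma\le\alpha h$. Using $\delta_j\le\delta_k+S$, we obtain
$$\mathbb E\langle e_k,\zeta_k\rangle\le\mathbb E[Sz_k+\delta_j(2LS+\alpha h)]=O(\alpha nH^2).$$
The lemma follows because $\alpha n\le\alpha w+d_k/R$. ∎

**Conclusion of the proof.** If $\beta\ge1$, then (2) gives
$$\frac1T\sum_{k=1}^Tq_k^2\le1+\int_0^\infty\frac{\min\{1,3\beta/x\}}{1+x}\,dx=O(\log(1+\beta)),$$
and Lemma 3 proves the theorem.

Let $\beta<1$. The indices with $D_k\le R$ contribute $O(T(\alpha w+\beta))$ to $\sum_{k<T}b_k$. By (2), those with $2^jR<D_k\le2^{j+1}R$ contribute $O(T\beta\,2^{-j}(j+2)^{3/2})$. Hence $\sum_{k<T}b_k=O(T(\alpha w+\beta))$. Unroll Lemma 4 from time $2T_0$, where $\delta_{2T_0}=O(\sigma+\epsilon)$, and sum over $3T_0\le k<T$. Since $\beta=O(\log(1+\beta))$, the theorem follows. ∎

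## V. Proof of Theorems 2 and 3

**Outline of the Analysis:** We build a periodic delay sequence with three phases. The first averages many observations and moves the iterate slightly toward the root. This leaves two nearby past iterates, and the later one lies on the side of the root. The second phase holds a single direction and produces a large random jump. In the third phase, the distance test treats jumps toward the root differently from jumps away from it. The net drift points outward (Lemma 5), which keeps the iterate away from the root in the long run (Lemma 6). Auxiliary symbols in this section are independent of those in Section IV.

**Construction.** Fix $\eta=10^{-5}$ and $\kappa=10^{-3}$. For an integer $K$ chosen below, let
$$n_0=\lceil4K^{3/2}/\eta\rceil,\qquad\nu=1/(96n_0\sqrt K).$$
Take $g(\theta,o)=-\theta+\nu o$ with independent uniform signs. Rescale by $x_k=\sqrt M\theta_k/\nu$ and $r=\sqrt M\epsilon/\nu$. The hypothesis $\epsilon\ge\alpha/\sqrt N$ gives $r\ge48\alpha n_0\sqrt K$.

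A period has length $P=2K+2n$. Measuring time from its start, let
$$t_k=\begin{cases}\min\{(k-K)_+,K\},&0\le k<2K+n,\\ 2K,&2K+n\le k<P.\end{cases}$$
We use two schedules.

- The *common schedule* has $n=\lceil8r/\alpha\rceil$, and all agents have timestamp $t_k$.
- The *split schedule*, for even $N$ and distance ranking, has $n=n_0$. All agents have timestamp $t_k$, except that agents $1,\dots,M$ keep timestamp $K$ during the last $n$ steps.

Both schedules are in order, with $n\ge n_0$ and delays below $P\le4n$. Put $\rho=\alpha n$.

Let $Z_t=M^{-1/2}\sum_{i\le M}o_{i,t}$. For the split schedule, define $Z_t'$ in the same way from the other half of the agents. For the common schedule, put $Z_t'=Z_t$. An accepted update with timestamp $t$ adds $\alpha(Z_t-x_t)$ or $\alpha(Z_t'-x_t)$, according to the half selected.

The iterates at the starts of periods form a Markov chain. Condition on the starting value $x$, and let $\Delta=(x_P-x)/\rho$. Define
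$$W=\frac1P\sum_{k<P}\big(|Z_{t_{1,k}}|+|Z'_{t_{N,k}}|\big),\qquad U=\max_{k\le P}|x_k-x|.$$
Then $U\le4\rho(|x|+U+W)$. For $\rho\le1/8$, this bound and Jensen's inequality give
$$U\le8\rho(|x|+W),\qquad\mathbb EW\le2,\qquad\mathbb Ee^{vW}\le2e^{2v^2}\quad(v\ge0).\tag{6}$$
These bounds do not depend on $K$, $n$ or $N$.

**Auxiliary Lemmas.** We use the convention $\operatorname{sgn}0=1$.

**Lemma 5.** *For each $\xi\in(0,\eta)$ there are $K$ and $\rho_0>0$, depending only on $\xi$, such that both schedules satisfy the following whenever $\rho\le\rho_0$.*

*(i) If $|x|\le\eta$, then $\mathbb P(\operatorname{sgn}(x)\Delta\ge\kappa)\ge\kappa$.*

*(ii) If $\xi\le|x|\le\eta$, then $\mathbb E[\operatorname{sgn}(x)\Delta]\ge\kappa$.*

*Proof.* Define the events
$$\Omega_1=\{|Z_t|,|Z'_t|\le\sqrt K\ \text{ for all }0\le t\le2K\},\qquad\Omega_2=\Big\{\Big|\sum_{0\le t<K}Z_t\Big|\le K\xi/4\Big\}.$$
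By the Hoeffding and Chebyshev inequalities, $\Omega_1\cap\Omega_2$ fails with probability at most $p_K=(8K+4)e^{-K/2}+16/(K\xi^2)$. Take $K\ge16/\xi^2$ large, and $\rho_0\le\xi/(96\sqrt K)$.

Let $|x|\le\eta$ and work on $\Omega_1$. Then $U\le24\rho\sqrt K\le\xi/4$, and each step has length at most $2\alpha\sqrt K$. The first $2K$ steps have total length at most $\eta\rho\le r$, so all are accepted. For the split schedule we have $2U\le r$, so every step of the period is accepted.

Use the coordinate $p=(x_k-x_K)/\rho$. Let $y,p_1,p_2$ be its values at times $2K$, $2K+n$ and $P$. Then $|y|\le\eta$ and $|\Delta-p_2|\le\eta$. For the common schedule, the threshold in this coordinate is $\gamma=r/\rho\in[1/9,1/8]$. Put
$$a=Z_K,\qquad b=Z'_{2K},\qquad A=a-x_K,\qquad B=b-x_{2K}.$$
Then $|A-a|,|B-b|\le2\eta$. Accepted updates with timestamps $K$ and $2K$ change $p$ by $A/n$ and $B/n$, respectively.

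The variables $a,b$ are independent, symmetric and identically distributed, with $\mathbb Ea^2=1$ and $\mathbb Ea^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(a\ge1/2)\ge3/32$. Note that $(3/32)^2>1/120$.

*(i)* On $\Omega_1\cap\{a,b\ge1/2\}$, both schedules give $p_2\ge p_1\ge1/9$. So $\mathbb P(\Delta\ge\kappa)\ge1/120-p_K\ge\kappa$. Changing the signs of $x$ and of all observations gives the same bound for $-\Delta$.

*(ii)* By the same symmetry, assume $x\le-\xi$. On $\Omega_1\cap\Omega_2$,
$$\rho y=\alpha\sum_{0\le t<K}(Z_t-x_t)\ge\alpha K\xi/2\ge2\alpha\sqrt K.$$
Thus $y>0$, and no single step changes $p$ by more than $y$. Let $\mathcal B=\{a\le-1/2,\ b\ge1/2\}$. We claim that on $\Omega_1\cap\Omega_2$,
$$p_2\le\Phi(a,b)-\tfrac15\mathbf 1_{\mathcal B}+9\eta\tag{7}$$
for a function $\Phi$ with $\mathbb E\Phi=0$ and $\mathbb E\Phi^2=O(1)$.

*Common schedule.* Let $[\cdot]$ denote clipping to $[-\gamma,\gamma]$. Take $\Phi=[[a]+b]$, which is odd in $(a,b)$ and hence has mean zero. The second phase stops when $|p|>\gamma$, so $|p_1-[y+A]|\le y$. In particular, $|p_1-[A]|\le2\eta$ and $p_1-y\le\gamma$.

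In the third phase, the gate is open exactly when $|p-y|\le\gamma$. If $p_1-y<-\gamma$, then $p_2=p_1\le\Phi+\eta$. Otherwise,
$$p_2\le y+[p_1-y+B]+\eta\le[[A]+B]+5\eta\le\Phi+9\eta.$$
On $\mathcal B$ we have $p_1<-\gamma$, so the gate stays closed. There $\Phi=\gamma$ and $p_2<\Phi-2\gamma$. This proves (7).

*Split schedule.* Take $\Phi=a_+-2a_-+b_+$, where $a_-=(-a)_+$. It has mean zero. Here $p_1=y+A$, and the third phase uses $A$ when $p\le y/2$ and $B$ otherwise.

If $A\le-y/2$, it uses $A$ throughout, so $p_2=y+2A$. If $A>-y/2$, then $2A_-\le\eta$. Every third-phase step using $A$ ends at $p\le2\eta$, so in this case $p_2\le\max\{p_1,2\eta\}+B_+$. In both cases,
$$p_2\le A_+-2A_-+B_++3\eta\le\Phi+9\eta.$$
On $\mathcal B$, we have $p_2=y+2A\le\Phi-b+5\eta$. This proves (7).

Outside $\Omega_1\cap\Omega_2$, use (6) and the Cauchy–Schwarz inequality. For large $K$ we conclude that
$$\mathbb E\Delta\le-\tfrac1{600}+10\eta+O(\sqrt{p_K})\le-\kappa.\qquad∎$$

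Lemma 5 gives no drift on $|x|<\xi$. We show that this region cannot trap the chain, using an exponential drift argument in the spirit of [16].

**Lemma 6.** *There are universal $K$, $\rho_0$ and $c$ such that, for either schedule with $\rho\le\rho_0$ and any initial point, $\liminf_T\frac1T\sum_{k<T}\mathbb E\theta_k^2\ge c/N$. The same bound holds for the average over the starts of periods.*

*Proof.* By (6), $\mathbb E[\Delta^2e^{|\Delta|}]\le C_3$ for $|x|\le\eta$, where $C_3\geq1$ is universal and independent of $K$. Set
$$\lambda=\frac{\kappa}{2C_3},\qquad\Lambda=\frac1\kappa\log\frac2\kappa,\qquad\xi=\frac{\lambda\eta}{4(\lambda+\Lambda)}.$$
Take $K$ and $\rho_0$ from Lemma 5; we decrease $\rho_0$ below as needed. Since $e^v\le1+v+v^2e^{|v|}$, part (ii) gives
$$\mathbb Ee^{-\lambda\operatorname{sgn}(x)\Delta}\le1-\lambda\kappa/2\qquad(\xi\le|x|\le\eta).\tag{8}$$

Write $u=|x|/\rho$ and $u'=|x_P|/\rho\ge u+\operatorname{sgn}(x)\Delta$. Put $\bar u=2\xi/\rho$ and $v=e^{-\lambda(\bar u-\kappa)}$, and define
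$$V=\min\{V_1,V_2\},\qquad V_1(u)=v\big(2-e^{\Lambda(\min\{u,\bar u\}-\bar u)}\big),\qquad V_2(u)=e^{-\lambda u}.$$
Note that $v\le V_1\le2v$. Let $\Gamma=\mathbb EV(u')-V(u)$ and $\omega=(\lambda\kappa/2)e^{-\lambda\eta/(2\rho)}$.

Suppose $V_1(u)<V_2(u)$. Then $u<\bar u-\kappa$, so $|x|\le\eta/2$. Lemma 5(i) gives $\mathbb Ee^{\Lambda\min\{u',\bar u\}}\ge2e^{\Lambda u}$. Therefore
$$\Gamma\le-ve^{\Lambda(u-\bar u)}\le-e^{-(\lambda+\Lambda)\bar u}\le-\omega.$$

Otherwise $V(u)=V_2(u)\le2v$, which forces $|x|\ge\xi$ for small $\rho_0$. If $|x|\le\eta$, then (8) gives $\Gamma\le-(\lambda\kappa/2)e^{-\lambda u}$. This is negative, and it is at most $-\omega$ when $|x|\le\eta/2$. If $|x|>\eta$, then (6) gives, for small $\rho_0$,
$$\Gamma\le\mathbb Ee^{-\lambda u'}\le2e^{128\lambda^2}e^{-\lambda\eta(1/\rho-8)}\le\omega.$$

Hence $\Gamma\le-\omega$ on $|x|\le\eta/2$, and $\Gamma\le\omega$ elsewhere. Since $0\le V\le1$, telescoping gives
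$$\liminf_{J\to\infty}\frac1J\sum_{j<J}\mathbb P(|x_{jP}|>\eta/2)\ge\frac12.$$
A period with such a start has $W\le4$ with conditional probability at least $1/2$. In that case, (6) gives $|x_k|\ge\eta/4$ throughout the period, for small $\rho_0$. Undoing the rescaling proves the lemma. ∎

**Conclusion of the proof of Theorem 2.** For the upper bound, apply Theorem 1 with $T_0=\lceil T^{2/3}\rceil$. The first $3T_0$ iterations are negligible because $\delta_k=O(1+\epsilon)$. Also, $\alpha\tau_{mix}\le\min\{1,\beta\}=O(\log(1+\beta))$.

For the lower bound, consider any periodic schedule with delays below $P$. Run it for the first $\lfloor T\min\{1,\tau/P\}\rfloor$ iterations, and use zero delays afterwards. Then $\tau_{avg}\le\tau$. So $\mathcal E(\epsilon)$ is at least $\min\{1,\tau/P\}$ times the long-run error of that schedule.

*Small thresholds.* If $9r\le\rho_0$, Lemma 6 applies to the common schedule. Here $h=O(1/\sqrt N)$ and $P=O(\epsilon\sqrt N/\alpha)=O(R)$. This gives $\mathcal E(\epsilon)\ge ch^2\min\{1,\beta\}$.

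*Large thresholds.* If $9r>\rho_0$, then $h=O(\epsilon)$ and $\beta=O(\alpha\tau)$. Take $g(\theta,o)=-\theta$ and $\theta_0=\min\{1,\epsilon/2\}$. Use the timestamps $P\lfloor k/P\rfloor$ with $P=\lceil3/\alpha\rceil$, and assume $\alpha\le1/4$.

Consider a period starting at distance $u\in(0,3\epsilon/4]$ from the root. The iterate moves toward and past the root in steps of length $\alpha u$. It stops after $P$ steps, or once it has traveled more than $\epsilon$. Its final distance $u'$ therefore satisfies
$$\min\{2u,\epsilon/4\}\le u'\le\min\{(2+\alpha)u,\ \epsilon-(1-\alpha)u\}\le3\epsilon/4.$$
So every period eventually starts at distance at least $\epsilon/4$. The distance then stays at least $\epsilon/8$ for at least $1/(2\alpha)\ge P/7$ iterations. The long-run error is thus at least $c\epsilon^2$, and again $\mathcal E(\epsilon)\ge ch^2\min\{1,\beta\}$.

Finally, $\epsilon\ge\alpha\tau/\sqrt N$ implies $\beta\le2$. Both bounds are then of order $h^2\beta=\alpha\tau h^3/\epsilon$, which is (1). ∎

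**Conclusion of the proof of Theorem 3.** The lower bound is Lemma 6 for the split schedule, with $\tau_0=2K+2n_0$ and $\alpha_0=\rho_0/n_0$.

For the converse, divide the agents at iteration $k$ into at most $\tau_0+1$ deterministic classes by timestamp. Agents in a class have equal distances, so $\mathcal I_k$ consists of an initial segment of each class. Within a class, the variables $\xi_i$ of Lemma 1 are conditionally independent and centered. Pinelis' inequality bounds all their partial sums at once. Lemma 1 therefore holds for distance ranking, with constants depending on $\tau_0$, and so does Lemma 3. At $\epsilon=\alpha/\sqrt M$ we have $h=O(1/\sqrt N)$, $R\ge1/2$ and $D_k\le\tau_0+1$. Lemma 3 with $T=k$ and $T_0=\lfloor k/3\rfloor$ gives $\mathbb E\delta_k^2=O(1/N)$ for large $k$. ∎

## VI. An Explicit Example

The constants in Section V are far from optimized, and its schedules reuse stale directions. With Markovian sampling, `DASA` fails on a small example that has no reuse after initialization.

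Take $N=2$ and $\alpha\le1$, so that $M=1$ and $\epsilon=\alpha$. Let $t_{i,k}=(k-1)_+$ and $g(\theta,o)=-\theta+o$. Each agent observes a stationary chain on $\{-2,1/2\}$. State $-2$ is always followed by $1/2$, and state $1/2$ is followed by $-2$ with probability $1/4$. The stationary law is $(1/5,4/5)$, so $\theta^*=0$.

Write $o_t$ for the observations of agent 1, who is always selected. For $t\ge1$,
$$\theta_{t+2}=\theta_{t+1}+\alpha\mathcal X_{t+1}(o_t-\theta_t),\qquad\mathcal X_{t+1}=\mathbf 1\{\mathcal X_t|o_{t-1}-\theta_{t-1}|\le1\}.$$
Let $t\ge2$, and suppose $|\theta_{t-1}|,|\theta_{t-2}|\le1/2$. If $o_{t-1}=1/2$, then $\mathcal X_{t+1}=1$. If $o_{t-1}=-2$, then $o_{t-2}=1/2$, so $\mathcal X_t=1$ and $\mathcal X_{t+1}=0$. Near the root, the gate thus discards exactly the observations that follow a $-2$.

Since $\mathbb E[o_t\mathbf 1\{o_{t-1}=1/2\}]=-1/10$, Markov's inequality gives
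$$\mathbb E\theta_{t+2}-\mathbb E\theta_{t+1}\le\alpha\Big(-\tfrac1{10}+\mathbb E|\theta_t|+4\mathbb E|\theta_{t-1}|+4\mathbb E|\theta_{t-2}|\Big).$$
If $\limsup_t\mathbb E|\theta_t|<1/90$, this forces $\mathbb E\theta_t\to-\infty$, a contradiction. Hence
$$\limsup_{t\to\infty}\mathbb E|\theta_t-\theta^*|\ge\frac1{90}\qquad\text{for every }\alpha\in(0,1].$$
A rejection is always followed by an acceptance at the same iterate, so $\theta_t^2\le\mathcal X_t\theta_t^2+\mathcal X_{t+1}\theta_{t+1}^2$. A floor therefore persists at update times as well.

## VII. Conclusion and Future Work

We determined how the staleness threshold governs the long-run error of gated multi-agent SA. Ranking agents by distance leaves an error floor at `DASA`'s threshold and at every larger one. Ranking them by delay, with a threshold of order $\sigma/\sqrt N$, gives a linear speedup in which the average delay and the mixing time add. Three questions remain open: the sharp dependence on $\mu$ and $L$, the exact error for thresholds below $\alpha\tau/\sqrt N$, and the behavior of the gate under unbounded multiplicative noise without projection.
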